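\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sing}{Sing}

\begin{document}

\title{Cantor Singular Sets of Solutions to Polynomial\\ Second-Order Problems in Variational Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\emph{We construct autonomous second-order integral functionals, with polynomial Lagrangians that are coercive and uniformly convex in the highest derivative, all of whose minimizers are singular exactly on a Cantor set. This set can have any Hausdorff dimension in $(0,1)$, and it persists for an open set of boundary conditions. A consequence is a Lavrentiev gap that functions with countably many singularities cannot close. We also prove that, for polynomial problems of any order, the singular set has dimension less than one. The range of dimensions is therefore exact.}
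\end{abstract}

\section{Introduction}

Consider a real function $\cL(t,x^0,\ldots,x^m)$, with $x^i\in\R^n$, and the problem of minimizing
\begin{equation}
\label{Pm}
J[x]=\int_a^b\cL\left(t,x(t),\dot x(t),\ldots,x^{(m)}(t)\right)dt \tag{$P_m$}
\end{equation}
among the functions $x\in W^{m,1}([a,b];\R^n)$ for which $x,\dot x,\ldots,x^{(m-1)}$ take prescribed values at $a$ and $b$. We call such functions admissible. The \emph{singular set} $\Sing(x)$ consists of the points of $[a,b]$ that have no neighborhood on which $x^{(m)}$ is essentially bounded.

Convexity and superlinear growth in $x^m$ yield a minimizer, but they do not make its singular set empty. On that set the classical necessary conditions may break down \cite{BM}. Regularity theory thus faces two questions: when the singular set is empty, and how large it can be otherwise. Sufficient conditions for emptiness when $m>1$ are given in \cite{BBM,CV90,ST}, and by Sidi Ammi and Torres \cite{SAT}, whose paper is our starting point. Here we address the second question.

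The singular set of a minimizer is closed and has measure zero. This is due to Tonelli \cite{Ton} for $m=n=1$, and to Clarke and Vinter \cite{CV85,CV90} in general. For $C^\infty$ Lagrangians nothing more can be said, since every closed null set occurs; see Ball and Mizel \cite{BM}, Davie \cite{Davie} and Gratwick \cite{Grat}. Those constructions write the desired set into $\cL$ by means of cut-off functions. A polynomial leaves no room for this, and Clarke and Vinter \cite{CV86} proved that for polynomial Lagrangians with $m=n=1$ the singular set is at most countable.

As stressed in \cite{SAT}, problems of higher order behave differently and are much less understood. Autonomous first-order problems have no singular minimizers at all \cite{CV85}. In the second order this fails for the polynomial
\begin{equation}
\label{eq:CV}
\varepsilon|\ddot x|^2+(x^2-\dot x^5)^2|\ddot x|^{22}
\end{equation}
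of \cite{CV90}, which is also discussed in \cite{SAT}. Sarychev \cite{Sar} showed that autonomous second-order problems can even have a Lavrentiev gap; see also \cite{CM,Fer}. These examples are built around a single singular instant. We know of no earlier polynomial or real-analytic Lagrangian satisfying Tonelli's hypotheses, for any $m$ and $n$, that has a minimizer with uncountable singular set.

We prove (Theorem~\ref{thm:main}) that Lagrangians of the same form as \eqref{eq:CV},
\begin{equation}
\label{eq:form}
\cL=|x^m|^2+P(t,x^0,\ldots,x^{m-1})\,|x^m|^{2N},\qquad P\ge0 \text{ a polynomial},
\end{equation}
can force singular Cantor sets of every dimension in $(0,1)$. This holds for all $m\ge2$ and $n\ge44$, and $P$ may be taken independent of $t$. If dependence on $t$ is allowed, the singular set can be, for instance, exactly the middle-thirds set. The singularities lie in the interior of $[a,b]$ and survive all small changes of the boundary data. In the opposite direction, we show (Theorem~\ref{thm:dim}) that polynomial problems always satisfy a strictly better bound than measure zero: the dimension is less than one.

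Since the Cantor set cannot be written into $P$, we make the minimizer generate it. Some of its components act as a clock and two registers, which repeatedly apply the two contractions that define the set. Iterating a map with a clock and two registers is a device from analog computation \cite{Bra,GCB}. Multiplying a defect by a high power of the top derivative goes back to Mani\`a \cite{Man}, and forcing singularities scale by scale to Davie \cite{Davie}. The main difficulty is that \eqref{Pm} has no differential constraints. The weight $P$ has little effect when $x^{(m)}$ is small, so a competitor could stop accelerating for a moment and rewrite the registers. We exclude this with further components that cannot return to the zero set of $P$ after such a pause.

\section{Outline of the paper and hypotheses}
\label{sec:hyp}

In Section~\ref{sec:incl} we introduce a polynomial differential inclusion, construct a solution that is singular on a Cantor set, and show that approximate solutions are singular as well. Section~\ref{sec:main} converts the inclusion into a Lagrangian. Section~\ref{sec:dim}, which is independent of the other two, contains the dimension bound.

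Writing $w=x^m$, we consider Lagrangians which satisfy, for some $\nu>0$:
\begin{description}
\item[(H1)] $\cL$ is a polynomial in all its arguments;
\item[(H2)] $\partial^2\cL/\partial w^2\ge\nu\,\mathrm{Id}$;
\item[(H3)] $\cL\ge\nu|w|^2$.
\end{description}

\begin{remark}
Under (H1)--(H3) the direct method gives a minimizer, in $W^{m,2}$, for all boundary data. Every Lagrangian \eqref{eq:form} satisfies these hypotheses with $\nu=1$.
\end{remark}

Fix $\lambda\in(0,1/2)$. Let $K=K_\lambda\subset[0,1]$ be the Cantor set determined by $K=\lambda K\cup(1-\lambda+\lambda K)$. Its Hausdorff dimension is $\log2/\log(1/\lambda)$. The components of $[0,1]\setminus K$ are called gaps. There are $2^g$ gaps of generation $g\ge0$, each of length $\lambda^g(1-2\lambda)$. Fix a rational $\alpha=\alpha_1/\alpha_2\in(1/2,1)$, with $\alpha_1$ odd, such that $2\lambda^{2\alpha-1}<1$. For $t\in[0,1]$ put
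\[
D(t)=\dist(t,K),\qquad U=D^\alpha,\qquad Y(t)=\int_0^tU,\qquad p^*(t)=(t,Y(t),U(t)).
\]
The choice of $\alpha$ gives $D^{\alpha-1}\in L^2$, so $Y\in W^{2,2}$. Also $D\le U\le1$ and $|U(t)-U(t')|\le|t-t'|^\alpha$.

Let $\cG=p^*([0,1])$ and $\cG_0=p^*([\lambda,1-\lambda])$. The affine maps
\[
S_0(t,y,u)=(\lambda t,\lambda^{1+\alpha}y,\lambda^\alpha u),\qquad S_1=S_0+(1-\lambda,Y(1-\lambda),0)
\]
send $\cG$ into itself and have Lipschitz constant $\lambda^\alpha<3/4$. The part of $\cG$ over a closed gap of generation $g$ is the image of $\cG_0$ under a composition of $g$ of these maps.

\begin{lemma}
\label{lem:por}
Let $r_0=\lambda(1-2\lambda)/6$ and $c_0=r_0^2/2$, and let $I\subset[0,1]$ be a closed interval. Then $\int_IU\ge c_0|I|^{1+\alpha}$. If $|I|=r/2$ and $D\le r$ on $I$, then $\max_IU-\min_IU\ge c_0r^\alpha$.
\end{lemma}

\begin{proof}
If the middle third of $I$ meets $K$, then $I$ contains one of the intervals of the construction of $K$ with length at least $\lambda|I|/3$, and hence a gap of length at least $2r_0|I|$. Otherwise the middle third lies in a gap. In both cases $D$ is affine, with slope $\pm1$, on a subinterval of length $r_0|I|$. Integrating $U$, respectively $|\dot U|\ge\alpha r^{\alpha-1}$, over this subinterval gives the two claims.
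\end{proof}

We now fix some constants, all depending only on $\lambda$ and $\alpha$. Put $\theta=c_0/3$, choose $\sigma>0$ with
\begin{equation}
\label{eq:sigma}
3\sigma+(4\sigma/c_0)^{\alpha/(1+\alpha)}\le\theta/2,
\end{equation}
and set
\[
\kappa=10^{-4}\sigma^2r_0,\qquad E_0=4+\int_0^1\ddot Y^2,\qquad H=10\sqrt{E_0},\qquad \Lambda=10^7H^2\kappa^{-2}.
\]

\section{A polynomial differential inclusion and its approximate solutions}
\label{sec:incl}

In this section $x=(y,\xi,\chi,\zeta)$ takes values in $\R\times\R^2\times\R^2\times\R^8=\R^{13}$, and $jx(t)=(t,x(t),\dot x(t))\in\R^{27}$ is its jet. Dotted letters also serve as names of coordinates in $\R^{27}$. We write
\[
u=\dot y,\qquad p=(t,y,u).
\]
At points with $\xi_1\ne0$ we define the clock $\omega\in\R^2$, the registers $z,q\in\R^3$, and their velocities by
\[
(\omega,z,q)=\xi_1^{-10}\zeta,\qquad(\dot\omega,\dot z,\dot q)=\xi_1^{-10}\dot\zeta-10\,\xi_1^{-11}\dot\xi_1\zeta .
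\]
Along a curve, the second triple is the derivative of the first. Put $\omega\wedge\dot\omega=\omega_1\dot\omega_2-\omega_2\dot\omega_1$.

Let $Z\subset\R^{27}$ be the set of points that satisfy (Z1) and, if $\xi_1\ne0$, also (Z2)--(Z4):
\begin{description}
\item[(Z1)] $0\le u\le1$, \ $\xi=u^{1/\alpha}\dot\chi$, \ $|\dot\chi|\le2u$, \ $u\le4\dot\chi_1$, \ $u\le20|\dot\xi|$.
\item[(Z2)] $|\omega|=1$, \ $u^7\,\omega\wedge\dot\omega\ge\Lambda$, \ $u/2\le z_3\le1$.
\item[(Z3)] $\dot z=0$ if $\omega_1>-1/2$; \ $\dot q=0$ if $\omega_1<1/2$; \ $z=q$ if $\omega_2<-9/10$.
\item[(Z4)] If $\omega_2>9/10$, then either $q\in\{S_0z,S_1z\}$, or $q\in\cG_0$ and $|z-p|\le\kappa u^3$.
\end{description}
In each turn of the clock, the content of $z$ is thus either contracted by some $S_i$ or reset to a point of $\cG_0$. The lower bound on $z_3$ makes resets unavoidable, and a reset is permitted only when $z$ is close to $p$. This will force $p$ to be close to $\cG$. Condition (Z1) will rule out pauses. Note that
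\begin{equation}
\label{eq:xi1}
\xi_1\ge u^3/4\quad\text{on }Z.
\end{equation}

\begin{lemma}
\label{lem:alg}
There are polynomials $f_1,\ldots,f_{30}$ on $\R^{27}$ and sets $\mathcal J_i\subset\{1,\ldots,30\}$ such that $Z=\bigcup_i\{f_l\ge0\text{ for all }l\in\mathcal J_i\}$. In particular, $Z$ is closed and semialgebraic.
\end{lemma}

\begin{proof}
For $u\ge0$, the equation in (Z1) reads $\xi_i^{\alpha_1}=u^{\alpha_2}\dot\chi_i^{\alpha_1}$, $i=1,2$, and the relations involving norms may be squared. The left half of $\cG_0$ is given by the five conditions
\[
t\ge\lambda,\quad t\le1/2,\quad u\ge0,\quad u^{\alpha_2}=(t-\lambda)^{\alpha_1},\quad(1+\alpha)(y-Y(\lambda))=(t-\lambda)u,
\]
and the right half by five similar ones. Write every scalar or vector equation $F=0$ as $-|F|^2\ge0$, and every implication as a disjunction. Then (Z1)--(Z4) are built, with ``and'' and ``or'', from $6$, $4$, $6$ and $14$ non-strict inequalities, respectively. After multiplication by a high even power of $\xi_1$, those in (Z2)--(Z4) are polynomial and hold automatically when $\xi_1=0$.
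\end{proof}

\subsection{An exact solution}

\begin{theorem}
\label{thm:exact}
There is $x^*\in W^{2,2}([0,1];\R^{13})$, with first component $Y$, such that $jx^*(t)\in Z$ for all $t$ and $|\ddot x^*|\le CD^{\alpha-1}$ almost everywhere.
\end{theorem}

\begin{proof}
On $K$ set $\xi=\dot\chi=0$ and $\zeta=0$. On a gap $(c,c+\ell)$ of generation $g$ put $s=(t-c)/\ell$ and $\rho=\ell s(1-s)$. Then $D/2\le\rho\le D$, $|\dot\rho|\le1$ and $|\ddot\rho|\le1/\rho$. Define
\[
\xi=\rho^{1+\alpha}(1,s),\qquad\dot\chi=\xi/D .
\]
We have $\dot\xi_1=(1+\alpha)(1-2s)\rho^\alpha$ and $\dot\xi_2-s\dot\xi_1=s(1-s)\rho^\alpha$. The first identity when $|1-2s|\ge1/4$, and the second otherwise, give $|\dot\xi|\ge\rho^\alpha/10\ge U/20$. The other parts of (Z1) are immediate.

Let $\omega=(\cos\phi,\sin\phi)$, where $\dot\phi=\Lambda\rho^{-7}$. The function $\phi$ maps the gap onto $\R$. Since $U\ge\rho$, the first two conditions of (Z2) hold. We claim that, for $t,t'$ in the gap,
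\begin{equation}
\label{eq:slow}
|\phi(t')-\phi(t)|\le2\pi(g+2)\quad\Longrightarrow\quad|p^*(t')-p^*(t)|\le\kappa U(t)^3 .
\end{equation}
Indeed, $\rho=\rho(t)\le2^{-g}$ gives $2\pi(g+2)\le4\pi/\rho$, while $\dot\phi\ge\Lambda(3\rho/2)^{-7}$ within distance $\rho/2$ of $t$. Hence $|t'-t|\le225\rho^6/\Lambda$, and $|p^*(t')-p^*(t)|\le3|t'-t|^{1/2}\le\kappa\rho^3$.

Write the part of $\cG$ over the closed gap as $S_{i_g}\cdots S_{i_1}\cG_0$. Define $t_j$, $j\in\mathbb Z$, by $\phi(t_j)=2\pi j+\pi/2$. For each multiple $j$ of $g+1$, define $z^{j-g},\ldots,z^j\in\cG$ by
\[
z^j=p^*(t_j),\qquad z^{j-g+l}=S_{i_l}z^{j-g+l-1}\quad(1\le l\le g).
\]
Then $z^{j-g}\in\cG_0$. Fix a smooth $\vartheta:[0,2\pi]\to[0,1]$ equal to $0$ on $[0,2\pi/3]$ and to $1$ on $[4\pi/3,2\pi]$. Put
\[
\Gamma(\phi)=z^j+\vartheta(\phi-2\pi j)(z^{j+1}-z^j)\quad\text{for }2\pi j\le\phi\le2\pi(j+1),\ j\in\mathbb Z,
\]
and set $z=\Gamma(\phi)$, $q=\Gamma(\phi+\pi)$, $\zeta=\xi_1^{10}(\omega,z,q)$.

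If $|\omega_2|>9/10$, then $\phi$ is within $\pi/6$ of an odd multiple of $\pi/2$. With this observation, (Z3) follows from the choice of $\vartheta$. If $\omega_2>9/10$, then $(z,q)=(z^j,z^{j+1})$, where $|\phi-\phi(t_j)|<\pi/6$. When $g+1$ does not divide $j$, the first alternative of (Z4) holds. When it does, the second holds by \eqref{eq:slow}. Finally, $z(t)$ is a convex combination of two points of $\cG$. Each has third coordinate at least $U(t_j)$, for some $j$ with $|\phi(t_j)-\phi(t)|\le2\pi(g+2)$. So $U(t)/2\le z_3(t)\le1$ by \eqref{eq:slow}.

The function $\Gamma$ and its first two derivatives are bounded independently of the gap, and $\xi_1^{10}=\rho^{10+10\alpha}$ with $10+10\alpha>15$. Thus $|\zeta^{(i)}|\le C\rho^{15-7i}$ for $i=0,1,2$. On all gaps, $\dot x^*$ is therefore locally Lipschitz and
\[
|\xi|+|\zeta|\le CD^{1+\alpha},\qquad|\dot x^*|\le CD^\alpha,\qquad|\ddot x^*|\le CD^{\alpha-1}.
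\]
It follows that $x^*\in C^1$ with $\dot x^*=0$ on $K$, so that $jx^*\in Z$ there too. Since $D^{\alpha-1}\in L^2$, we have $x^*\in W^{2,2}$.
\end{proof}

\subsection{Approximate solutions}

Let $K'=K\cap[\lambda-\lambda^2,\lambda]$, a similar copy of $K$. We call $[a,b]$ a \emph{frame} if both $\lambda-\lambda^2-a$ and $b-\lambda$ lie in $[r_0,3r_0]$. On a frame, $D=\dist(\cdot,K')$. We consider curves $x\in W^{2,2}([a,b];\R^{13})$ on a frame such that, for some $E\ge1$ and $\eta\in(0,1]$,
\begin{equation}
\label{eq:class}
\|\ddot y\|_2\le H,\qquad\|\ddot x\|_2\le E,\qquad|jx-jx^*|\le\eta\ \text{ at $a$ and at $b$}.
\end{equation}
Put $d(t)=\dist(jx(t),Z)$.

\begin{theorem}
\label{thm:rigid}
For all $E,k\ge1$ there are an integer $N\ge1$ and $\eta\in(0,1]$ with the following property. If a curve on a frame satisfies \eqref{eq:class} and
\begin{equation}
\label{eq:pen}
\int_a^bd(t)^k\,|\ddot x(t)|^{2N}dt\le\eta,
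\end{equation}
then $U/2\le\dot y\le3U/2$ on $[a,b]$.
\end{theorem}

In the rest of this section, $C$ denotes constants that depend only on $E$ and on the objects already fixed. Under \eqref{eq:class} we have $|jx|\le C$, $|u|\le H+2$, and
\begin{equation}
\label{eq:hold}
|jx(t)-jx(t')|\le C|t-t'|^{1/2},\qquad|p(t)-p(t')|\le5H|t-t'|^{1/2}.
\end{equation}
We first show that the registers tolerate small errors. Put $T(h)=\left(\kappa h^3/(5H)\right)^2$.

\begin{lemma}
\label{lem:ver}
Given $E$, there are $A_0\ge1$ and $c_1>0$ with the following property. Suppose that $x$ satisfies \eqref{eq:class}, that $0<h\le3$, and that $I\subset[a,b]$ is an interval of length $T(h)$ on which $u$ takes the value $h$. If $d\le c_1h^{A_0}$ on $I$, then $\dist(p,\cG)\le10\kappa h^3$ on $I$.
\end{lemma}

\begin{proof}
By \eqref{eq:hold}, $p(I)$ has diameter at most $\kappa h^3$. In particular, $|u-h|\le h/100$ on $I$. For $t\in I$ choose a point of $Z$ nearest to $jx(t)$, and mark quantities evaluated there with a bar.

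Take $A_0\ge3$ and $c_1$ small. Then $3h/4\le\bar u\le2h$, and \eqref{eq:xi1} gives $\xi_1\ge h^3/20$ on the segment between the two points. The quantities
\[
p,\quad\omega,\quad z,\quad q,\quad\dot z,\quad\dot q,\quad u^7\,\omega\wedge\dot\omega
\]
are polynomials in the jet and in $1/\xi_1$. Their gradients on the segment are therefore at most $Ch^{-A_1}$, for a fixed $A_1$. With $A_0=A_1+3$ and $c_1$ small, each of them differs from its barred value by at most $\epsilon=\kappa h^3/30\le10^{-4}$.

By (Z2), $\omega$ is a nonvanishing $C^1$ function on $I$, and its polar angle satisfies $\dot\phi\ge\Lambda/(2^8h^7)$. By the choice of $\Lambda$, the clock makes at least $200/h$ turns in $I$. Let $t_1<t_2<\cdots$ be the times at which $\phi\equiv\pi/2\pmod{2\pi}$, and put $z^j=z(t_j)$.

We apply (Z3) between $t_j$ and $t_{j+1}$. During the first half-turn $|\dot q|\le\epsilon$. At its end $|z-q|\le2\epsilon$. During the second half-turn $|\dot z|\le\epsilon$. Hence $|z^{j+1}-q(t_j)|\le4\epsilon$. By (Z4) at $t_j$, we may then assign to the step from $j$ to $j+1$ one of two types:
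\begin{itemize}
\item a contraction, for which $|z^{j+1}-S_iz^j|\le6\epsilon$ with $i=0$ or $1$;
\item a reset, for which $\dist(z^{j+1},\cG)\le6\epsilon$ and $|z^j-p(t_j)|\le8\kappa h^3+2\epsilon$.
\end{itemize}
By (Z2), the third coordinate of $z^j$ lies in $[h/4,2]$. A contraction lowers it by at least $h/16-6\epsilon\ge h/20$. There are thus at most $40/h$ consecutive contractions, and so at least two resets occur.

Let $j<j'$ be successive resets. Since $S_i\cG\subset\cG$, for $j<l<j'$ we have
\[
\dist(z^{l+1},\cG)\le\tfrac34\dist(z^l,\cG)+6\epsilon .
\]
Hence $\dist(z^{j'},\cG)\le24\epsilon$, and $\dist(p(t_{j'}),\cG)\le8\kappa h^3+26\epsilon\le9\kappa h^3$. The bound on the diameter of $p(I)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $A=2A_0+1$. Let $\delta\in(0,\sigma/2)$ be small. The conditions imposed on it below do not involve $N$, $\eta$, the curve or the scale $r$. Choose $N$ with $2N(1-\alpha)\ge A(k+1)$, and put $\eta=\min\{\delta^{2N+k+1},\delta r_0^A\}$.

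For a scale $r\in(0,1]$ write $e=\delta r^A$. Suppose that $d>e$ on an interval $I$ with $|I|\le2r$. Then \eqref{eq:pen} and H\"older's inequality give
\begin{equation}
\label{eq:coast}
\int_I|\ddot x|\le|I|^{1-\frac1{2N}}\left(\eta e^{-k}\right)^{\frac1{2N}}\le\delta r^{\alpha-1}\max\{|I|,e\}\le2\delta r^\alpha .
\end{equation}
Call a closed interval $W\subset[a,b]$ an \emph{$r$-window} if $r_0r\le|W|\le2r$ and:
\begin{description}
\item[(W1)] $u\le2r^\alpha$ at the points of $W$ where $d\le e$;
\item[(W2)] at each endpoint of $W$ we have $d\le e$, and either $u\ge\sigma r^\alpha$ or $|p-p^*|\le e$.
\end{description}
In Steps 1--3 we prove that
\begin{equation}
\label{eq:window}
|u-U|\le\tfrac12\theta r^\alpha\quad\text{on every $r$-window }W.
\end{equation}

\emph{Step 1: pauses are short.} We claim that
\begin{equation}
\label{eq:step1}
t\in W,\ \ u(t)\ge\tfrac12\sigma r^\alpha\quad\Longrightarrow\quad d(t)\le C\delta^{1/2}r^{A_0},\ \ u(t)\le3r^\alpha .
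\end{equation}
This is clear if $d(t)\le e$. Otherwise, by (W2), $t$ lies in an interval $(t_1,t_2)\subset W$ on which $d>e$, with $d\le e$ at both ends. Put $\ell=t_2-t_1$, and suppose first that $\ell\ge e$.

By \eqref{eq:coast}, $\dot x$ varies by at most $\delta r^{\alpha-1}\ell\le2\delta r^\alpha$ on $[t_1,t_2]$. Thus $u(t_1)\ge(\sigma/2-2\delta)r^\alpha$. The last inequality of (Z1) gives $|\dot\xi(t_1)|\ge(\sigma/40-C\delta)r^\alpha$, and therefore
\[
|\xi(t_2)-\xi(t_1)|\ge(\sigma/40-C\delta)r^\alpha\ell .
\]
On the other hand, by (W1) and (Z1), the points of $Z$ nearest to $jx(t_1)$ and $jx(t_2)$ satisfy $0\le u\le3r^\alpha$ and $|\dot\chi|\le6r^\alpha$. On this convex set the map $(u,\dot\chi)\mapsto u^{1/\alpha}\dot\chi$ has Lipschitz constant $Cr$. The equation in (Z1) yields
\[
|\xi(t_2)-\xi(t_1)|\le2e+Cr(2e+\delta r^{\alpha-1}\ell)\le Ce+C\delta r^\alpha\ell .
\]
For small $\delta$ the two estimates give $\ell\le Cer^{-\alpha}\le C\delta r^{2A_0}$. This bound also holds when $\ell<e$. Now \eqref{eq:step1} follows by comparing $jx(t)$ with $jx(t_1)$ through \eqref{eq:hold}.

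\emph{Step 2: points where $u$ is large.} Let $t\in W$ and $h=u(t)\ge\sigma r^\alpha$. By Step~1, $h\le3r^\alpha$, so $T(h)\le30\kappa^2r\le|W|$. Choose an interval $I\subset W$ of length $T(h)$ containing $t$. On $I$ we have $u\ge h/2$ by \eqref{eq:hold}. For small $\delta$, Step~1 then gives
\[
d\le C\delta^{1/2}r^{A_0}\le c_1(\sigma r^\alpha)^{A_0}\le c_1h^{A_0}\quad\text{on }I.
\]
By Lemma~\ref{lem:ver}, $|p(t)-p^*(t')|\le270\kappa r^{3\alpha}\le270\kappa r^{1+\alpha}$ for some $t'\in[0,1]$. The same bound holds for $|t-t'|$. Since $Y$ is $1$-Lipschitz and $U$ is $\alpha$-H\"older with constant $1$, the choice of $\kappa$ gives
\begin{equation}
\label{eq:cert}
|y(t)-Y(t)|\le\sigma r^{1+\alpha},\qquad|u(t)-U(t)|\le\sigma r^\alpha .
\end{equation}
By (W2), \eqref{eq:cert} also holds at both endpoints of $W$.

\emph{Step 3: the remaining points.} Where $d\le e$ we have $u\ge-e$. By \eqref{eq:coast} and (W2), it follows that $u\ge-3\delta r^\alpha\ge-\sigma r^\alpha$ on $W$, for small $\delta$.

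Let $t\in W$ with $u(t)<\sigma r^\alpha$. By Step~2, $t$ lies in an interval $[t_1,t_2]\subset W$ on which $u\le\sigma r^\alpha$, and at whose ends \eqref{eq:cert} holds. Its length $\ell$ satisfies, by Lemma~\ref{lem:por},
\[
c_0\ell^{1+\alpha}\le Y(t_2)-Y(t_1)\le\int_{t_1}^{t_2}u+2\sigma r^{1+\alpha}\le4\sigma r^{1+\alpha}.
\]
Moreover $0\le U(t)\le U(t_1)+\ell^\alpha\le2\sigma r^\alpha+\ell^\alpha$. Hence $|u(t)-U(t)|\le3\sigma r^\alpha+\ell^\alpha\le\theta r^\alpha/2$ by \eqref{eq:sigma}. This proves \eqref{eq:window}.

\emph{Step 4: induction on the scale.} Fix $t_0\in K'$ and put $B_r=[t_0-r,t_0+r]\cap[a,b]$. We show that
\begin{equation}
\label{eq:ind}
|u-U|\le\theta r^\alpha\quad\text{on }B_r,\qquad r=1,\tfrac12,\tfrac14,\ldots
\end{equation}
Since $u\le1$ on $Z$ and $\eta\le\delta$, the frame itself is a $1$-window. This settles $r=1$.

Assume \eqref{eq:ind} for some $r$. We construct an $r$-window $[a',b']$ with $B_{r/2}\subset[a',b']\subset B_r$. If $t_0+r>b$, take $b'=b$. In this case $r\ge r_0$, so $\eta\le e$ and (W2) holds at $b'$.

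Otherwise let $I=[t_0+r/2,t_0+r]$. By Lemma~\ref{lem:por}, \eqref{eq:ind} and $c_0=3\theta$,
\[
\min_Iu\le\min_IU+\theta r^\alpha,\qquad\max_Iu\ge\min_IU+2\theta r^\alpha .
\]
So there is a subinterval on which $u\ge\theta r^\alpha\ge\sigma r^\alpha$, and on which $u$ varies by at least $\theta r^\alpha>2\delta r^\alpha$. By \eqref{eq:coast} it contains a point with $d\le e$, which we take as $b'$.

Choose $a'$ in the same way. Then $b'-a'\ge|B_{r/2}|\ge r_0r$, and (W1) follows from \eqref{eq:ind} because $U\le r^\alpha$ on $B_r$. Now \eqref{eq:window} gives \eqref{eq:ind} for $r/2$.

Letting $r\to0$ in \eqref{eq:ind} shows that $u=0$ on $K'$. For $t\in[a,b]\setminus K'$, take $t_0\in K'$ nearest to $t$ and a dyadic $r$ with $D(t)\le r<2D(t)$. Then $|u(t)-U(t)|\le2\theta U(t)\le U(t)/2$.
\end{proof}

\section{Singularity result for polynomial problems}
\label{sec:main}

We can now state the main result.

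\begin{theorem}
\label{thm:main}
Let $m\ge2$, $n\ge44$ and $0<\lambda<1/2$. There are an interval $[a,b]$ containing $[0,1]$ in its interior, a Lagrangian of the form \eqref{eq:form}, and a nonempty open set of boundary data, such that for all data in this set:
\begin{enumerate}
\item[(i)] every minimizer $x$ of \eqref{Pm} has $\Sing(x)=K_\lambda$ and is real-analytic outside this set;
\item[(ii)] every admissible $x$ with $J[x]\le\min J+1$ has $\Sing(x)\supset K_\lambda$.
\end{enumerate}
The same is true with an autonomous Lagrangian of the form \eqref{eq:form}, if $K_\lambda$ is replaced in (i) and (ii) by $\tau^{-1}(K_\lambda)$. Here $\tau$, which depends on $x$, is a $C^1$ diffeomorphism of $[a,b]$ onto an interval containing $[0,1]$ in its interior.
\end{theorem}

\begin{remark}
The Lagrangians \eqref{eq:form} satisfy $|\partial\cL/\partial w|\ge2|w|$. For $|w|\ge1$ they therefore satisfy the superlinearity inequality of \cite{SAT}. Such growth at infinity, without the other hypotheses made there, does not even make the singular set of an autonomous polynomial problem countable.
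\end{remark}

Since $C^1$ diffeomorphisms preserve Hausdorff dimension, (ii) gives a strong form of the Lavrentiev phenomenon.

\begin{corollary}
In the problems of Theorem~\ref{thm:main}, autonomous or not,
\[
\inf\left\{J[x]:x\text{ admissible},\ \dim_H\Sing(x)<\frac{\log2}{\log(1/\lambda)}\right\}\ge\min J+1 .
\]
In particular, the minimum cannot be approached by functions in $W^{m,\infty}$, nor by functions with countably many singular points.
\end{corollary}

\begin{example}
For $\lambda=1/3$ one may take $\alpha=5/6$. With $m=2$, the proof below gives a polynomial problem in which the first component of every minimizer has velocity comparable to $\dist(t,K_{1/3})^{5/6}$, where $K_{1/3}$ is the middle-thirds set.
\end{example}

We shall use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^k\le C|F|$ for some integer $k\ge1$ and some $C$.

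\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the frame $[a,b]=[\lambda-\lambda^2-2r_0,\lambda+2r_0]$, with $K'$ in place of $K_\lambda$, and with a weighted Euclidean norm $\|\cdot\|$ in \eqref{eq:form}. An affine change of $t$ and a diagonal linear change of the unknown then give the stated form, without changing the values of $J$.

\emph{Step 1: the Lagrangian for $m=2$.} The unknown is $X=(x,\psi)\in\R^{13}\times\R^{n-13}$. With the notation of Lemma~\ref{lem:alg}, put
\[
\Phi(t,X,\dot X)=\prod_i\sum_{l\in\mathcal J_i}\left(f_l(t,x,\dot x)^3-\dot\psi_l^2\right)^2 .
\]
This polynomial is nonnegative, and $\Phi=0$ implies $(t,x,\dot x)\in Z$. Let $X^*=(x^*,\psi^*)$, where $\psi_l^*$ is a primitive of $|f_l(jx^*)|^{3/2}$ for $l\le30$, and $\psi_l^*=0$ for $l>30$. Then $\Phi$ vanishes along $X^*$. Moreover $X^*\in W^{2,2}$ and $|\ddot X^*|\le CD^{\alpha-1}$.

Split $w=(w_y,w')$, where $w_y$ is the component corresponding to $y$, and put $\|w\|^2=w_y^2+\beta|w'|^2$. Choose $\beta\in(0,1]$ so small that $\int_a^b\|\ddot X^*\|^2\le E_0-3$. Define
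\begin{equation}
\label{eq:L}
\cL=\|w\|^2+\left(M\Phi+M^{-1}u^{2N}\right)\|w\|^{2N},
\end{equation}
with $N$ and $M$ still to be chosen.

Consider any $X$ with $J[X]\le E_0$ whose boundary data are within distance $1$ of those of $X^*$. Then $\|\ddot y\|_2\le H$ and $\|\ddot X\|_2\le E:=(E_0/\beta)^{1/2}$. So the jet of $X$ stays in a closed ball that does not depend on $N$ or $M$. On this ball the {\L}ojasiewicz inequality gives $\dist((t,x,\dot x),Z)^k\le C\Phi$. Let $N$ and $\eta$ be given by Theorem~\ref{thm:rigid} for these $E$ and $k$. For large $M$,
\[
\int_a^bd^k|\ddot x|^{2N}\le C\beta^{-N}E_0/M\le\eta .
\]
The function $U\|\ddot X^*\|\le CD^{2\alpha-1}$ is bounded. By increasing $M$ we can therefore also ensure that $J[X^*]\le E_0-2$.

\emph{Step 2: proof of (ii).} Near $a$ and $b$ the function $\ddot X^*$ is bounded. All boundary data close enough to those of $X^*$ are thus attained with $J\le E_0-1$, by adding to $X^*$ a small smooth function supported near the endpoints. We take an open neighborhood of such data, of radius less than $\eta$.

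For these data, an admissible $X$ with $J[X]\le\min J+1$ has $J[X]\le E_0$. Theorem~\ref{thm:rigid} gives
\begin{equation}
\label{eq:comp}
\tfrac12\dist(t,K')^\alpha\le u(t)\le\tfrac32\dist(t,K')^\alpha\quad\text{on }[a,b].
\end{equation}
As $\alpha<1$, the function $u=\dot y$ is not Lipschitz near any point of $K'$. This proves (ii).

\emph{Step 3: proof of (i).} Let $X$ be a minimizer and $I$ a compact interval in $[a,b]\setminus K'$. By \eqref{eq:comp}, $u$ has a positive lower bound on $I$. Hence $\ddot X\in L^{2N}(I)$ by \eqref{eq:L}. For bounded jets, $\cL$ and its first derivatives are $O(1+|w|^{2N})$. We may therefore differentiate $J$ along smooth variations supported in $I$, and the integrated Euler--Lagrange equation holds on $I$.

In particular, $\partial\cL/\partial w$ agrees almost everywhere on $I$ with a continuous function. By (H2), the map $w\mapsto\partial\cL/\partial w$ is invertible, with inverse analytic in all variables. So $\ddot X$ is continuous on $I$, and the Euler--Lagrange equation is equivalent to an analytic Hamiltonian system. Thus $X$ is analytic on $I$.

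\emph{Step 4: the autonomous case.} Now the unknown is $(\tau,X)$, with $\tau$ scalar and $\psi\in\R^{n-14}$, where $n-14\ge30$. The reference curve is $(t,X^*(t))$. In \eqref{eq:L}, add $16E_0w_\tau^2$ to $\|w\|^2$, and replace $\Phi$ by the nonnegative polynomial
\[
\dot\tau^{\,2\deg\Phi}\,\Phi(\tau,X,\dot X/\dot\tau).
\]
The Lagrangian is now autonomous, and the cost of the reference curve is unchanged.

Suppose that $J\le E_0$ and that the boundary data are within distance $r_0$ of the reference data. Then $\|\ddot\tau\|_2\le1/4$, so $1/2\le\dot\tau\le3/2$, and $[\tau(a),\tau(b)]$ is a frame. The curve $\hat X=X\circ\tau^{-1}$ satisfies
\[
\hat X'\circ\tau=\dot X/\dot\tau,\qquad\hat X''\circ\tau=\dot\tau^{-2}\ddot X-\dot\tau^{-3}\ddot\tau\dot X .
\]
Since $|\dot y|\le2+\sqrt{E_0}$, we get $\|\hat y''\|_2\le\sqrt{3/2}\,(6\sqrt{E_0}+4)\le H$. Likewise $|\hat X''\circ\tau|\le C_2\|(\ddot\tau,\ddot X)\|$, with $C_2$ independent of $N$ and $M$.

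As in Step~1, we can thus fix $E$ and $k$ for the curves $\hat X$, and then $N$ and $\eta$. The integral in \eqref{eq:pen} for $\hat x$ is at most $CC_2^{2N}E_0/M$, which is below $\eta$ for large $M$. For data close enough to the reference data, the boundary condition in \eqref{eq:class} holds for $\hat x$ by continuity of $jx^*$. So \eqref{eq:comp} holds for $\hat y'$. Consequently $u=\dot\tau\,(\hat y'\circ\tau)$ is comparable to $\dist(t,\tau^{-1}(K'))^\alpha$, and Steps 2 and 3 apply with $\tau^{-1}(K')$ in place of $K'$.

\emph{Step 5: higher orders.} For $m>2$, evaluate the same Lagrangians on the derivatives of orders $m-2$, $m-1$ and $m$ of the unknown. Take as reference an $(m-2)$-fold primitive of the previous reference curve. The correction near the endpoints and the Euler--Lagrange argument are unchanged, and Theorem~\ref{thm:rigid} is applied to the derivative of order $m-2$.
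\end{proof}

\section{Regularity result for polynomial problems}
\label{sec:dim}

For $C^\infty$ Lagrangians the singular set can have dimension one \cite{Davie}. The next theorem excludes this for polynomials. Its proof is a quantitative version of the classical comparison with an auxiliary problem on a short interval, as in \cite{CV85,CV90,Ton}.

\begin{theorem}
\label{thm:dim}
Let $m,n\ge1$, and let $\cL$ satisfy (H1)--(H3) and have degree $\gamma$ in $w$. For every minimizer $x$ of \eqref{Pm}, the upper box dimension of $\Sing(x)$ is at most $1-\dfrac{2}{\gamma(\gamma+1)}$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this determines the possible dimensions.

\begin{corollary}
Let $m\ge2$, $n\ge44$ and $s>0$. Some problem \eqref{Pm} satisfying (H1)--(H3) has a minimizer with $\dim_H\Sing(x)=s$ if and only if $s<1$. The same holds within the class of autonomous problems.
\end{corollary}

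\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Here constants depend only on $\cL$, $[a,b]$ and $\|x\|_{C^{m-1}}$. Write $v=(t,x,\ldots,x^{(m-1)})$. Let $I\subset[a,b]$ be a closed interval of length $\ell\le1$, and put $\mu=1+\ell^{-1}\int_I|x^{(m)}|$. We claim that, for some $c>0$,
\begin{equation}
\label{eq:eps}
\mu^{\gamma(\gamma+1)}\ell\le c\quad\Longrightarrow\quad x^{(m)}\in L^\infty(I).
\end{equation}

Let $\Pi$ be the orthogonal projection of $L^2(I;\R^n)$ onto the polynomials of degree less than $m$. Put $w_0=\Pi x^{(m)}$, so that $|w_0|\le C\mu$ by scaling. Functions in $W^{m,2}(I)$ with the same boundary data as $x|_I$ correspond, through their $m$th derivatives, to the $w$ with $\Pi w=w_0$.

Let $R=C_*\mu^\gamma$, where $C_*$ is a large constant, so that in particular $R\ge\|w_0\|_\infty+1$. Once $C_*$ is fixed, a small $c$ makes $R^{\gamma+1}\ell$ as small as we wish. We may thus assume $R^{\gamma+1}\ell\le1$. The jets of all competitors with $|w|\le R$ then lie in a fixed ball, and the constants $C$ below do not depend on $C_*$.

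By the direct method, some $\bar w$, with jet $\bar v$, minimizes the integral over $I$ subject to $\Pi w=w_0$ and $|w|\le R$. The first variation at $\bar w$ in a direction $h$ is $\int_IG\cdot h$, where
\[
G=\cL_w(\bar v,\bar w)+f,\qquad|f|\le CR^\gamma\ell .
\]
The term $f$ is a sum of iterated integrals of the other partial derivatives of $\cL$. The convex function
\[
w_1\mapsto\inf\left\{\int_IG\cdot w:\ \Pi w=w_1,\ |w|\le R\right\}
\]
on the range of $\Pi$ is finite near $w_0$, and its value at $w_0$ is $\int_IG\cdot\bar w$. Let the polynomial $Q$ be a subgradient at $w_0$. Then $\bar w$ minimizes $\int_I(G-Q)\cdot w$ over all $|w|\le R$. Hence, almost everywhere in $I$,
\begin{equation}
\label{eq:vi}
(G-Q)\cdot(w-\bar w)\ge0\quad\text{for all }|w|\le R .
\end{equation}

Insert $w=w_0+Q/|Q|$ (with $0/0=0$) and integrate. Using $\int_IQ\cdot(w_0-\bar w)=0$, convexity and $\cL\ge0$, we get
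\[
\int_I|Q|\le\int_I\cL(\bar v,w)+2R\int_I|f|\le C\ell\mu^\gamma .
\]
Since $Q$ has degree less than $m$, it follows that $|Q|\le C\mu^\gamma$ on $I$. Next insert $w=0$ in \eqref{eq:vi}. By (H2),
\[
\nu|\bar w|\le|\cL_w(\bar v,0)|+|f|+|Q|\le C\mu^\gamma .
\]
For large $C_*$ we therefore have $|\bar w|<R$, and \eqref{eq:vi} gives $G=Q$. So the first variation vanishes in the direction $h=x^{(m)}-\bar w$.

By (H2), $\cL(v,x^{(m)})\ge\cL(v,\bar w)+\cL_w(v,\bar w)\cdot h+\frac\nu2|h|^2$. Expanding in $v$ about $\bar v$ gives
\begin{multline*}
\cL(v,x^{(m)})-\cL(\bar v,\bar w)\ge\cL_v(\bar v,\bar w)\cdot(v-\bar v)+\cL_w(\bar v,\bar w)\cdot h\\
+\tfrac\nu2|h|^2-CR^\gamma\left(|v-\bar v|^2+|v-\bar v||h|\right).
\end{multline*}
We integrate over $I$. The linear terms contribute zero, and $\|v-\bar v\|_2\le C\ell\|h\|_2$. Minimality of $x$ then gives $0\ge(\nu/2-CR^\gamma\ell)\|h\|_2^2$. For small $c$ this forces $h=0$, which proves \eqref{eq:eps}.

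Finally, divide $[a,b]$ into closed intervals of equal length $\ell\le1$. Those on which $x^{(m)}$ is not essentially bounded cover $\Sing(x)$. By \eqref{eq:eps}, each of them satisfies
\[
\int_I(1+|x^{(m)}|)^2\ge\ell\mu^2\ge C^{-1}\ell^{\,s_0},\qquad s_0=1-\frac2{\gamma(\gamma+1)} .
\]
Since $x^{(m)}\in L^2$, there are at most $C\ell^{-s_0}$ of them.
\end{proof}

\section{Conclusions}

From the second order on, a polynomial Lagrangian no longer confines the singularities of minimizers to a countable set, even when it is autonomous and uniformly convex in the highest derivative. Singular Cantor sets of every dimension in $(0,1)$ occur. They persist under small changes of the boundary data, and every admissible function of nearly minimal cost has one. What the polynomial structure does guarantee is a dimension strictly below one.

We have not tried to minimize the number $44$ of components, and our construction does not decide whether scalar polynomial problems of higher order can have uncountable singular sets. The best dependence on the degree in Theorem~\ref{thm:dim} is also left open.

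\end{document}
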